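# The Cost of a Concave Direction in the Full Newton Step Method for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Haddou, Migot and Omer apply Newton's method to the centering equation $\varphi(zs)=\boldsymbol\mu$ with $\varphi$ concave. They recover the usual iteration bound once the problem is scaled so that $\varphi$ is almost linear. We study the method without this scaling, through a function $R\ge1$ that we call the stiffness of $\varphi$. For large $n$ and $b/\epsilon\le2^{n/4}$, we construct a monotone linear complementarity problem, independent of $\varphi$, with a starting point $z^0s^0=b\mathbf e$. On it, every sequence of full Newton steps that has nonincreasing targets and stays in a wide neighbourhood needs
$$\Omega\Big(\int_{8\epsilon}^b\sqrt{n\min\{R(t),n\}}\,\frac{dt}t\Big)$$
steps to reach $z^Ts\le n\epsilon$. If $\varphi'$ is log-convex and $R\le n$, explicit targets attain this bound on every monotone problem, up to constant factors in the bound and in $\epsilon$. In this setting no concave $\varphi$ improves on $\sqrt n\log(b/\epsilon)$, and some are much slower. For $1\le b\le n$ and $\epsilon\le1/16$, the worst case of $\varphi(t)=1-\exp(-t)$ is $\Theta(\sqrt{nb}+\sqrt n\log(1/\epsilon))$.

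**Keywords** concave transformations · interior-point methods · linear complementarity problems · lower bounds

**Mathematics Subject Classification** 90C33 · 90C51 · 90C60

## 1 Introduction

This paper is about the full Newton step interior point method [12] for monotone linear complementarity problems (LCPs) [7]. Darvay [3] obtained a new search direction by taking square roots in the centering equation before linearizing it. Later work gave sufficient conditions under which other transformations keep the best known iteration bounds, see for instance [6,8]. Those papers transform the ratio $zs/\mu$, so their directions do not depend on the size of the gap.

Haddou, Migot and Omer [5] transform the product $zs$ itself, by a smooth concave function such as $\log(1+t)$, $t/(1+t)$ or $1-\exp(-t)$. They state the bound $\mathcal O(\sqrt n\log(n/\epsilon))$. Their analysis needs a small initial gap, which they obtain by scaling [5, Remark 2]. After this scaling, $\varphi'$ varies by a factor less than $\sqrt2$ between $0$ and the initial products. Their experiments show little difference between the functions, and they suggest that large neighbourhoods may bring out an advantage. Can a truly nonlinear $\varphi$ improve the bound, and does it at least preserve it?

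The closest lower bounds concern linear optimization with the classical central path. Todd and Ye [13] proved a bound of order $n^{1/3}$ for long-step methods. Redundant Klee–Minty cubes give $\sqrt n$ up to logarithmic factors for the number of turns of the path [4], and $n^{1/2-\delta}$ for a predictor-corrector method [11]. The exponential bounds of [1] use doubly exponential gaps. To our knowledge, no lower bound that depends on the transformation was known.

We prove such a bound and a matching upper bound. We consider centered starting points, nonincreasing targets, large $n$ and gap reductions of at most $2^{n/4}$. In a wide neighbourhood, halving the gap at level $t$ costs at least order $\sqrt{n\min\{R(t),n\}}$ steps, where $R\ge1$ is an explicit function of $\varphi$. This holds even if the targets are chosen with full knowledge of the problem. The order is attained when $\varphi'$ is log-convex, as in all the examples of [5], and $R\le n$. It follows that $\log(1+t)$ and $t/(1+t)$ need no scaling, whereas $1-\exp(-t)$ exhibits every order between $\sqrt n$ and $n$. At the price of a logarithmic factor, the neighbourhood can be replaced by a one-sided bound on the right-hand side of the Newton system.

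Our example contains a signed version of Murty's matrix [10] and is written in Minty's variables $z\pm s$ [9]. It folds a signal repeatedly, an idea also present in Klee–Minty cubes and in [2]. The new ingredient is a balance between the second-order errors that the folds create and the amount by which a $\varphi$-direction can repair them.

Section 2 describes the method and the runs that we consider. Section 3 proves the bounds.

**Notations** Products, quotients, inequalities and scalar functions of vectors are taken component-wise. The vector of ones is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm. We write $w=zs$ and $\bar w=z^Ts/n$.

## 2 Preliminaries and Problem Settings

Let $M\in\mathbb R^{n\times n}$ satisfy $x^TMx\ge0$ for all $x$, and let $q\in\mathbb R^n$. The monotone LCP asks for $z,s$ with
$$s=Mz+q,\qquad z,s\ge0,\qquad zs=0 .$$
We set $\mathcal F_+=\{(z,s)>0: s=Mz+q\}$.

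A *transformation* is a concave $C^1$ function $\varphi:(0,\infty)\to\mathbb R$ with $\varphi'>0$. This covers the class of [5] and the square root. We call $\varphi$ *regular* if it is $C^2$ and $\log\varphi'$ is convex.

For a target $\tau>0$, the Newton system of $\varphi(zs)=\varphi(\tau)\mathbf e$ is
$$M\Delta z=\Delta s,\qquad s\Delta z+z\Delta s=r:=r_\tau(zs),\qquad\text{where } r_\tau(w)=\frac{\varphi(\tau)-\varphi(w)}{\varphi'(w)}. \tag{1}$$
It has a unique solution at each point of $\mathcal F_+$ [7].

> **Algorithm 1.** Input: $0<\epsilon<b$, and $(z^0,s^0)\in\mathcal F_+$ with $z^0s^0=b\mathbf e$.
> For $k=0,1,\dots$, while $\bar w^k>\epsilon$:
> 1. choose $\tau_k\in(0,\tau_{k-1}]$, where $\tau_{-1}=b$;
> 2. solve (1) at $(z^k,s^k)$ with $\tau=\tau_k$;
> 3. set $(z^{k+1},s^{k+1})=(z^k,s^k)+(\Delta z,\Delta s)$.

This is Algorithm 2 of [5] with $\boldsymbol\mu=\varphi(\tau_k)\mathbf e$ and arbitrary update parameters. We start from $\boldsymbol\mu^0=\varphi(z^0s^0)$ rather than $z^0s^0$, so that the first point lies on the transformed path. We stop on the gap, as in the experiments of [5].

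A *run* is a finite execution whose iterates all lie in $\mathcal F_+$. For $\gamma\in(0,1)$, a run is *$\gamma$-wide* if $w^k\ge\gamma\bar w^k\mathbf e$ for all $k$. For $\Lambda\ge1$, it is *$\Lambda$-admissible* if every step satisfies
$$r\le\Lambda w. \tag{2}$$
Condition (2) does not restrict how fast the products decrease. Since $r/w=\Delta z/z+\Delta s/s$, it holds with $\Lambda=2$ if no variable is more than doubled by the step.

Consider a step between two points of $\mathcal F_+$, and let $w(\alpha)=(z+\alpha\Delta z)(s+\alpha\Delta s)$. Positivity and the inequality of arithmetic and geometric means give
$$r>-2w,\qquad \sqrt{w(\alpha)/w}\le\mathbf e+\frac{\alpha r}{2w}\quad(0\le\alpha\le1). \tag{3}$$

## 3 Worst-Case Complexity

Section 3.1 defines the stiffness and Section 3.2 builds the example. Sections 3.3 and 3.4 analyse Newton steps on it. Section 3.5 gives the upper bound (Theorem 3.1), and Section 3.6 gives the lower bound (Theorem 3.2) and its consequences.

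### 3.1 Stiffness of a Transformation

We define the *lift* and the *stiffness* of $\varphi$ by
$$\rho(t)=\sup_{0<w\le t}r_t(w),\qquad R(t)=\frac t{\rho(t)} .$$
The lift is the largest increase of a product that (1) can request when the target is $t$. For $\varphi(t)=t$ we have $R=1$. For $\varphi(t)=1-\exp(-t)$ we have $\rho(t)=1-\exp(-t)$, which stays below $1$ however large $t$ is.

**Lemma 3.1** *Let $\varphi$ be a transformation and $N_\tau(w)=w+r_\tau(w)$.*

*(a) $r_\tau(w)$ has the sign of $\tau-w$. Moreover $N_\tau\le\tau$, and $N_\tau$ is nonincreasing on $[\tau,\infty)$.*

*(b) $\rho$ is nondecreasing and 1-Lipschitz, $0<\rho(t)\le t$, and $r_\tau(w)\le\rho(t)$ for all $w>0$ and $\tau\le t$.*

*(c) If $\varphi$ is regular and $\omega=-\varphi''/\varphi'$, then $\omega(t)\rho(t)\le1$, and $\omega(x)\le2/\rho(t)$ for all $x\ge t-\rho(t)/2$.*

*Proof* (a) The sign is clear, and $N_\tau\le\tau$ is the tangent inequality. For $\tau\le w'<w$,
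$$-r_\tau(w)=\frac{\varphi(w')-\varphi(\tau)}{\varphi'(w)}+\frac{\varphi(w)-\varphi(w')}{\varphi'(w)}\ge-r_\tau(w')+w-w'.$$

(b) Only the Lipschitz property needs an argument. Let $t'<t$. For $w\le t'$, concavity gives $r_t(w)\le r_{t'}(w)+t-t'$. For $w>t'$, part (a) gives $r_t(w)\le t-t'$.

(c) The function $\omega$ is nonincreasing, so $\varphi'(x)\le\varphi'(w)\exp(-\omega(t)(x-w))$ for $w\le x\le t$. Integration in $x$ gives $\omega(t)\rho(t)\le1$. Apply this at $t'=t-\rho(t)/2$, where $\rho(t')\ge\rho(t)/2$ by (b). □

### 3.2 A Folded Problem

Let $d=\lfloor n/2\rfloor$, $m=n-d$ and $\ell_j=3\sqrt{mb}\,2^{-j/2}$ for $0\le j\le d$. We call the coordinates $1,\dots,d$ the *chain* and the other $m$ coordinates the *clock*. Put
$$f_j=z_j-s_j,\quad g_j=z_j+s_j\quad(1\le j\le d),\qquad g_0=\frac1{\sqrt m}\sum_{i>d}(z_i+s_i).$$
The problem $P(n,b)$ is defined by
$$s_i=z_i\quad(i>d),\qquad f_j=g_{j-1}-\ell_j\quad(1\le j\le d). \tag{4}$$
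Solving successively for $s_1,s_2,\dots$ puts (4) in the form $s=Mz+q$. For $\Delta s=M\Delta z$ we have
$$4\Delta z_j\Delta s_j=(\Delta g_j)^2-(\Delta g_{j-1})^2\qquad(1\le j\le d). \tag{5}$$
Hence
$$4\Delta z^T\Delta s=4\sum_{i>d}(\Delta z_i)^2-(\Delta g_0)^2+(\Delta g_d)^2\ge0$$
by the Cauchy–Schwarz inequality, and $P(n,b)$ is monotone.

On $\mathcal F_+$ we have $g_j=(f_j^2+4w_j)^{1/2}$. Taking $z_i=\sqrt b$ on the clock and $w_j=b$ along the chain therefore defines a starting point with $z^0s^0=b\mathbf e$.

When $w_j$ is small, $g_j$ is close to $|g_{j-1}-\ell_j|$. This leads us to the exact folds
$$T_0(y)=y,\qquad T_j(y)=|T_{j-1}(y)-\ell_j|\qquad(0\le y\le\ell_0).$$
By induction, $0\le T_j\le\ell_j$. With $\beta=\sqrt2-1$, we also have
$$T_i(y)+T_j(y)\ge\beta\ell_j\qquad(i<j). \tag{6}$$
Indeed, $T_j$ is a 1-Lipschitz function of $T_i$. At $T_i=0$ this function equals $\ell_j$ if $j=i+1$. It equals $\beta\ell_j$ if $j\ge i+2$, because $|\ell_{j-1}-\ell_j|=|\beta\ell_{j-1}-\ell_j|=\beta\ell_j$.

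We say that a point of $\mathcal F_+$ is *$A$-bounded* if $g_0\le\ell_0$ and $w_j\le A$ for $1\le j\le d$.

**Lemma 3.2** *Let $1\le J\le d$ and $\ell_J\ge100\sqrt A$. Every $A$-bounded point satisfies $|g_J-T_J(g_0)|\le0.03\,\ell_J$. In particular, $0<g_J\le1.03\,\ell_J$.*

*Proof* Write $T_j$ for $T_j(g_0)$. By (6), for each $p\le J$ at most one index $1\le j\le p$ has $T_j<\beta\ell_p/2$. So at most $a+1$ of the numbers $T_1,\dots,T_J$ lie below $\beta\ell_{J-a}/2$. As $\beta/2>1/5$, the $(a+2)$-th smallest is at least $2^{a/2}\ell_J/5$. If $j_*$ is the index of the smallest, we obtain
$$T_j\ge20\sqrt A\quad(j\ne j_*),\qquad\sum_{j\ne j_*}\frac1{T_j}\le\frac{18}{\ell_J}.$$

Let $\xi_j=|g_j-T_j|$, so that $\xi_0=0$. We have $\big||f_j|-T_j\big|\le\xi_{j-1}$, and thus
$$\xi_j\le\xi_{j-1}+g_j-|f_j|\le\xi_{j-1}+\min\{2\sqrt A,\;2A/|f_j|\}.$$
As long as $\xi_{j-1}\le3\sqrt A$, we have $|f_j|\ge T_j/2$ for $j\ne j_*$. By induction, $\xi_j\le2\sqrt A+72A/\ell_J\le3\sqrt A$ for all $j\le J$. □

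**Lemma 3.3** *Let $J$ and $A$ be as in Lemma 3.2. Consider a polygonal path of $A$-bounded points, and let $Y$ be the distance between the values of $g_0$ at its two ends. The total variation of $g_J$ along the path is at least $(Y-\ell_J)/3$. If the path is a single segment, then $Y\le5\ell_J$.*

*Proof* Let $Z$ be the finite set of points at which one of $T_1,\dots,T_J$ vanishes. On each interval of $[0,\ell_0]\setminus Z$, all these functions are affine with slope $\pm1$. Let $y,y'$ be consecutive points of $Z$, with $T_i(y)=T_j(y')=0$. Then $i\ne j$, and (6) gives
$$|y-y'|\ge T_i(y')=T_i(y')+T_j(y')\ge\beta\ell_J>0.4\,\ell_J.$$
So every interval of length $0.4\,\ell_J$ contains two points at which the values of $T_J$ differ by $0.2\,\ell_J$. By Lemma 3.2, $g_J$ varies by at least $0.14\,\ell_J$ while $g_0$ crosses such an interval. The total variation is thus at least $0.14\,\ell_J\lfloor Y/(0.4\,\ell_J)\rfloor\ge(Y-\ell_J)/3$.

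On a segment, $g_J$ is affine, so its variation is at most $1.03\,\ell_J$. This gives $Y\le5\ell_J$. □

### 3.3 Length of a Feasible Newton Step

In Sections 3.3 and 3.4 we fix a transformation and a run on $P(n,b)$ that is $\Lambda$-admissible or $\gamma$-wide. In the second case we put $\Lambda=4/\gamma$. Let $B=2+\Lambda$. The positive constants $c,C,n_0$ depend only on $\Lambda$. We assume that $n\ge n_0$ and $b/\epsilon\le2^{n/4}$. For $n_0$ large enough, this gives
$$\ell_1^2\ge3\cdot10^4Bb,\qquad\ell_d^2\le\epsilon/n. \tag{7}$$
For $A\in[\epsilon,3Bb]$, let $J(A)$ be the largest index $J$ with $\ell_J\ge100\sqrt A$. By (7), $1\le J(A)<d$ and $\ell_{J(A)}<100\sqrt{2A}$.

On the clock, (1) reads $2z_i\Delta z_i=r_\tau(z_i^2)$. The clock products therefore have a common value $W_k$ at iterate $k$, and
$$\sqrt{\frac{W_{k+1}}{W_k}}=1+\frac{r_{\tau_k}(W_k)}{2W_k},\qquad g_0^k=2\sqrt{mW_k},\qquad W_k\le2\bar w^k. \tag{8}$$
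Let $K^*$ be the first index with $W_k\le2\epsilon$. By (8), the run has at least $K^*$ steps.

**Lemma 3.4** *For every $k<K^*$, we have $\tau_k\le2W_k$, and step $k$ satisfies (2). The segment between the iterates $k$ and $k+1$ is $BW_k$-bounded, and $0.9\le W_{k+1}/W_k\le1.1$.*

*Proof* We carry by induction the inequalities
$$\tau_{k-1}\le2W_k,\qquad w^k\le BW_k\mathbf e,\qquad W_k\le9b/4, \tag{9}$$
which hold for $k=0$. Assume (9) for some $k<K^*$. Drop the index $k$ and mark the next iterate by $+$. We have $\tau\le2W$. In a wide run, $r\le\tau\mathbf e\le4\bar w\mathbf e\le\Lambda w$, so (2) holds in both cases.

If $W^+>W$, then $W<\tau\le b$ and $r_\tau(W)\le\tau-W\le W$. Hence $W^+\le9b/4$ in all cases, and $g_0\le\ell_0$ on the segment.

By (2), (3) and Lemma 3.1(a), a chain coordinate satisfies, for $0\le\alpha\le1$,
$$w_j(\alpha)\le w_j\ \text{ if }w_j\ge\tau,\qquad w_j(\alpha)\le w_j+r_j+\frac{r_j^2}{4w_j}\le\Big(1+\frac\Lambda4\Big)\tau\ \text{ if }w_j<\tau. \tag{10}$$
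So the segment is $BW$-bounded. Lemma 3.3 with $J=J(BW)$ gives
$$2\sqrt m\,\big|\sqrt{W^+}-\sqrt W\big|\le500\sqrt{2BW}.$$
For $n_0$ large, this implies $0.9\le W^+/W\le1.1$.

It remains to restore the first two inequalities of (9). If $\tau\le W$, then $\tau\le W^+/0.9$. Otherwise $W^+\ge W\ge\tau/2$. In both cases $\tau\le2W^+$.

Now (10) gives $w_j^+\le BW^+$ in each of the following cases: $w_j<\tau$; $w_j\le W$; $W<\tau$ (where $W^+\ge W$). The remaining case is $\tau\le W<w_j$. From $W^+\ge0.9W$ and (8) we get $N_\tau(W)>0$. By Lemma 3.1(a), $N_\tau(w_j)/w_j\le N_\tau(W)/W$, that is, $r_j/w_j\le r_\tau(W)/W$. Then (3) and (8) yield $w_j^+/w_j\le W^+/W$, and so $w_j^+\le BW^+$. □

### 3.4 Error Balance of the Newton Step

The next lemma shows that a movement entering a portion of the chain is paid for by the products in that portion.

**Lemma 3.5** *Let $1\le J<J'\le d$, $D=J'-J$ and $E=\sum_{J<j\le J'}w_j$. Consider a step between two points of $\mathcal F_+$ that satisfies (2) and $r\le\rho\mathbf e$ for some $\rho>0$. Assume that $g_J\le\sqrt2\,\ell_J$ at its starting point. Then*
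$$\tfrac1{12}(\Delta g_J)^2\le E-E^++BD\rho+B^2\ell_{J'}^2 .$$
*The last term can be omitted if $w_{J'}>\ell_{J'}^2/2$ at the starting point.*

*Proof* Put $x_j=\Delta g_j$, $\sigma_j=f_j/g_j$ and $u_j=r_j/\sqrt{w_j}$. Sums and products below run over $J<j\le J'$. By (5),
$$E^+-E=\sum r_j+\tfrac14\big(x_{J'}^2-x_J^2\big). \tag{11}$$
The Newton equation of coordinate $j$ is $g_jx_j-f_jx_{j-1}=2r_j$. Since $1-\sigma_j^2=4w_j/g_j^2$, it reads
$$x_j=\sigma_jx_{j-1}+(1-\sigma_j^2)^{1/2}u_j.$$
By induction on the number of coordinates,
$$x_{J'}=\Pi x_J+\sum a_ju_j,\qquad\text{with }\ \Pi=\prod\sigma_j\ \text{ and }\ \sum a_j^2=1-\Pi^2 .$$

*Case 1: $\Pi^2\le1/2$.* The Cauchy–Schwarz inequality gives
$$x_{J'}^2\le\Big(\tfrac32\Pi^2+\tfrac12(1-\Pi^2)\Big)\Big(\tfrac23x_J^2+2\sum u_j^2\Big)\le\tfrac23x_J^2+2\sum u_j^2 .$$
Substituting in (11),
$$E^+-E\le\sum r_j\Big(1+\frac{r_j}{2w_j}\Big)-\frac{x_J^2}{12}.$$
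The terms with $r_j\le0$ are nonpositive by (3). Each other term is at most $(1+\Lambda/2)\rho$. The claim follows without its last term.

*Case 2: $\Pi^2>1/2$.* Then $g_j\le\sqrt2|f_j|$ for $J<j\le J'$. If $0<g_{j-1}\le\sqrt2\,\ell_{j-1}=2\ell_j$, then $|f_j|\le\ell_j$, and so $g_j\le\sqrt2\,\ell_j$. By induction, $g_{J'}\le\sqrt2\,\ell_{J'}$. In particular $w_{J'}\le g_{J'}^2/4\le\ell_{J'}^2/2$, so this case does not occur under the additional hypothesis.

The ratios $\Delta z_{J'}/z_{J'}$ and $\Delta s_{J'}/s_{J'}$ both exceed $-1$, and their sum is at most $\Lambda$. Each is therefore at most $1+\Lambda$ in absolute value. Hence $|x_{J'}|\le(1+\Lambda)\sqrt2\,\ell_{J'}$, and (11) gives the claim. □

For $t\le b$, let $k(t)$ be the first index with $W_k\le t/2$. Let $K_t=k(t/2)-k(t)$ and $R_n(t)=\min\{R(t),n\}$.

**Proposition 3.1** *Let $8\epsilon\le t\le b$. For a $\gamma$-wide run, $K_t\ge c\sqrt{nR_n(t)}$. For a $\Lambda$-admissible run, $K_t\ge c\sqrt{nR_n(t)}/\log(2R_n(t))$.*

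*Proof* We have $1\le k(t)\le k(t/2)\le K^*$. By Lemma 3.4, $W_{k(t)}\ge0.45t$, so $K_t\ge1$.

Consider the steps $k(t)\le k<k(t/2)$. Their targets satisfy $\tau_k\le2W_{k(t)}\le t$, and therefore $r\le\rho(t)\mathbf e$. The clock increases only when it is below the target, so $t/4<W_k\le1.1t$. By Lemma 3.4, these steps form a $2Bt$-bounded polygonal path. Between its ends, $g_0$ changes by at least
$$2\sqrt{mt}\,\big(\sqrt{0.45}-\tfrac12\big)\ge\sqrt{mt}/3.$$
Let $J=J(2Bt)$. For $n_0$ large, Lemma 3.3 gives $\sum_k|\Delta g_J^k|\ge\sqrt{mt}/10$. As $m\ge n/2$, it follows that
$$\sum_k(\Delta g_J^k)^2\ge\frac{nt}{200K_t}. \tag{12}$$

Let $\lambda=\gamma t/8$ for a wide run and $\lambda=t/R_n(t)$ for an admissible run. For $n_0\ge\Lambda$, we have $\epsilon/n\le\lambda\le t$ in both cases. Let $J'$ be the first index with $\ell_{J'}^2\le\lambda$. By (7), $J<J'\le d$. Moreover $D=J'-J\le C\log(2t/\lambda)$.

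By Lemma 3.2, Lemma 3.5 applies to each of the $K_t$ steps. We sum its inequality over these steps. Since $E$ is positive and initially at most $2BDt$, (12) gives
$$nt\le C\,D\,K_t\big(t+K_t\rho(t)+K_t\lambda\big). \tag{13}$$

In a wide run, $w_{J'}^k\ge\gamma W_k/2>\lambda$, so the term $K_t\lambda$ can be omitted. Also $D\le C$. Hence $K_t\ge c\min\{n,\sqrt{nR(t)}\}$.

In an admissible run, $\rho(t)\le\lambda$ and $D\le C\log(2R_n(t))$. Hence
$$K_t\ge c\min\{n/D,\sqrt{nR_n(t)/D}\}\ge c\sqrt{nR_n(t)}/D.\qquad\square$$

### 3.5 Updating Parameter Strategy

We now construct targets that work for every monotone LCP. Let $\eta=1/20$ and
$$h(t)=\eta\min\Big\{\rho(t),\sqrt{t\rho(t)/n}\Big\},\qquad t_0=b,\qquad t_{k+1}=t_k-h(t_k).$$
Define $\tau_k$ by
$$\varphi(\tau_k)=\varphi(t_k)-h(t_k)\varphi'(t_k). \tag{14}$$
By concavity, (14) has a solution in $[t_{k+1},t_k)$, so the targets decrease. Note that $N_{\tau_k}(t_k)=t_{k+1}$. We measure proximity to $t_k\mathbf e$ rather than to the target, and in units of the lift.

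**Theorem 3.1** *Let $\varphi$ be regular. For every monotone LCP and every starting point in $\mathcal F_+$ with $z^0s^0=b\mathbf e$, the targets (14) produce a run that is $0.9$-wide and $1$-admissible. Its number of steps is at most*
$$20\int_{\epsilon/2}^b\max\Big\{\sqrt{nR(t)},\,R(t)\Big\}\frac{dt}t .$$

*Proof* We show by induction that $(z^k,s^k)\in\mathcal F_+$ and
$$\|w^k-t_k\mathbf e\|\le\eta\rho(t_k). \tag{15}$$
Write $t,t^+,\tau,\rho,h$ for $t_k,t_{k+1},\tau_k,\rho(t_k),h(t_k)$. The interval $I=[t-\eta\rho,t+\eta\rho]$ contains $\tau$ and all the components of $w$. On $I$ we have $\omega\le2/\rho$ by Lemma 3.1(c), so $\varphi'$ varies by a factor at most $\exp(4\eta)$. For $x\in I$, it follows that $|r_\tau(x)|\le2\eta\exp(4\eta)\rho$ and
$$|N_\tau'(x)|=|r_\tau(x)|\,\omega(x)\le4\eta\exp(4\eta)\le1/4 .$$
Hence $\|N_\tau(w)-t^+\mathbf e\|\le\eta\rho/4$.

Next, $r=(N_\tau(w)-t^+\mathbf e)-h\mathbf e-(w-t\mathbf e)$, so $\|r\|\le\frac94\eta\sqrt{t\rho}$. As $w\ge(1-\eta)t\mathbf e$, we get $\|r/\sqrt w\|^2\le6\eta^2\rho$.

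The vectors $v_z=\sqrt w\,\Delta z/z$ and $v_s=\sqrt w\,\Delta s/s$ satisfy $v_z+v_s=r/\sqrt w$. By monotonicity, $v_z^Tv_s\ge0$. Therefore
$$\|v_z\|^2+\|v_s\|^2\le6\eta^2\rho<\min_iw_i.$$
This gives $|\Delta z|<z$ and $|\Delta s|<s$, so the new point lies in $\mathcal F_+$. It also gives $\|\Delta z\Delta s\|\le3\eta^2\rho\le\eta\rho/4$. Since $w^+=N_\tau(w)+\Delta z\Delta s$ and $\rho(t^+)\ge(1-\eta)\rho$, we conclude that
$$\|w^+-t^+\mathbf e\|\le\eta\rho/2\le\eta\rho(t^+).$$
This proves (15).

By (15), $w\ge\frac{19}{21}\bar w\mathbf e$ and $r\le\tau\mathbf e-w\le w$. So the run is $0.9$-wide and $1$-admissible. Step $k$ is taken only if $(1+\eta)t_k>\epsilon$, and then $t_{k+1}>\epsilon/2$. As $h$ is nondecreasing, $\int_{t_{k+1}}^{t_k}dx/h(x)\ge1$. The number of steps is thus at most $\int_{\epsilon/2}^bdx/h(x)$, which is the stated bound. □

*Remark 1* The proximity measure of [5] cannot give this result. At a step with $\boldsymbol\mu=\varphi(\tau)\mathbf e$, it equals
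$$\delta_\varphi=\tfrac12\varphi'(0)\,\big\|r/\sqrt{\varphi(\tau)\varphi(w)}\big\|.$$
Take $\varphi(t)=t/(1+t)$, $M$ the identity and $q=0$. The condition $\delta_\varphi\le1$ forces $|r_i|\le2/\sqrt n$, and $w^+\ge w+r$. So at least $\sqrt n(b-\epsilon)/2$ steps are needed. For the same $\varphi$, Corollary 3.1 below gives $\mathcal O(\sqrt n\log(b/\epsilon))$ steps when $\epsilon\le b/2$.

### 3.6 Complexity Analysis of the Full Newton Step Method

We can now prove the main theorem.

**Theorem 3.2** *For each $\gamma\in(0,1)$ and $\Lambda\ge1$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $8\le b/\epsilon\le2^{n/4}$. Let $\varphi$ be any transformation, and consider a run of Algorithm 1 on $P(n,b)$ with $K$ steps.*

*(a) If the run is $\gamma$-wide, then $\displaystyle K\ge c\int_{8\epsilon}^b\sqrt{nR_n(t)}\,\frac{dt}t$.*

*(b) If the run is $\Lambda$-admissible, then $\displaystyle K\ge c\int_{8\epsilon}^b\frac{\sqrt{nR_n(t)}}{\log(2R_n(t))}\,\frac{dt}t$.*

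*In both cases, $K\ge c\sqrt n\log\big(b/(8\epsilon)\big)$.*

*Proof* Fix $u\in(b/2,b]$. The groups of steps counted by $K_t$, for $t=u,u/2,u/4,\dots$ with $t\ge8\epsilon$, are disjoint. So $K$ is at least the sum of the corresponding bounds of Proposition 3.1. Integrating this inequality against $du/u$ gives (a) and (b). The last claim holds because $R_n\ge1$ and $\sqrt x/\log(2x)$ is bounded away from zero for $x\ge1$. □

If $\varphi$ is regular, $\gamma\le0.9$ and $R\le n$ on $[\epsilon/2,b]$, then Theorems 3.1 and 3.2(a) have the same integrand $\sqrt{nR(t)}/t$. They differ only by a constant factor and by the lower limit of integration. In this sense the prescribed targets (14) are as good in the worst case as any adaptive choice.

*Remark 2* Part (a) also holds for damped steps, with lengths $\alpha_k\in(0,1]$, if the iterates satisfy $\gamma\bar w\mathbf e\le w\le\bar w\mathbf e/\gamma$. Replace $r$ by $\alpha_kr$ throughout. The full step was used only to restore $w\le BW\mathbf e$ in Lemma 3.4. This inequality now holds by assumption, with $B=\max\{2+\Lambda,\gamma^{-2}\}$.

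The two theorems identify the regular transformations for which the scaling of [5] can be dropped.

**Corollary 3.1** *For a regular $\varphi$, the following are equivalent.*

*(i) $t|\varphi''(t)|/\varphi'(t)$ is bounded on $(0,\infty)$.*

*(ii) $R$ is bounded on $(0,\infty)$.*

*(iii) There are $C$ and $\Lambda$ such that, for all $n$, $b$ and $\epsilon\le b/2$, every monotone LCP with a starting point $z^0s^0=b\mathbf e$ has a $\Lambda$-admissible run of at most $C\sqrt n\log(b/\epsilon)$ steps.*

*Proof* If $t\omega(t)\le L$ for all $t$, then $\varphi'(t)\ge2^{-L}\varphi'(t/2)$. Hence $\rho(t)\ge r_t(t/2)\ge2^{-L-1}t$. Conversely, $t\omega(t)\le R(t)$ by Lemma 3.1(c). So (i) and (ii) are equivalent, and they imply (iii) by Theorem 3.1.

Assume (iii). Given $b$, take $\epsilon=b/16$ and $n\ge\max\{n_0,16,R(b)\}$. Since $\rho$ is nondecreasing, $R_n\ge R(b)/2$ on $[b/2,b]$. As $\sqrt x/\log(2x)\to\infty$, Theorem 3.2(b) bounds $R(b)$ independently of $b$. □

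The functions $t$, $\sqrt t$, $(t+\delta)^a-\delta^a$ with $\delta>0$ and $0<a<1$, $\log(1+t)$ and $t/(1+t)$ are regular and satisfy (i) with $L\le2$. To see what happens otherwise, consider
$$\varphi_p(t)=\int_0^t\exp\big(1-(1+x)^p\big)\,dx\qquad(0<p\le1).$$
These functions are regular and satisfy all the hypotheses of [5]. The function $\varphi_1(t)=1-\exp(-t)$ is one of the examples proposed there.

**Corollary 3.2** *Fix $p\in(0,1]$ and $\gamma\in(0,0.9]$. Let $n\ge n_0$, $1\le b\le n^{1/p}$ and $b\,2^{-n/4}\le\epsilon\le1/16$. Over all monotone LCPs with a starting point $z^0s^0=b\mathbf e$, the worst-case length of a shortest $\gamma$-wide run with $\varphi_p$ is*
$$\Theta\Big(\sqrt n\,\big(b^{p/2}+\log(1/\epsilon)\big)\Big),$$
*with constants that depend only on $p$ and $\gamma$.*

*Proof* Here $\omega(t)=p(1+t)^{p-1}$, so Lemma 3.1 gives
$$R(t)\ge\max\{1,t\omega(t)\}\ge\tfrac p2(1+t)^p.$$
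For the reverse inequality, let $x=\frac t2(1+t)^{-p}\le t/2$. On $[t-x,t]$ we have $\omega\le2(1+t)^{p-1}\le1/x$, and thus $r_t(t-x)\ge x/3$. This gives $R(t)\le6(1+t)^p$.

In particular, $R\le12n$ on $(0,b]$. The bounds of Theorems 3.1 and 3.2(a) are therefore of order $\sqrt n\int(1+t)^{p/2}\,dt/t$, over $[\epsilon/2,b]$ and $[8\epsilon,b]$ respectively. Both have the stated order. □

For instance, take $\varphi(t)=1-\exp(-t)$, $\epsilon=1/16$ and $b=n^a$ with $0<a\le1$. The worst case is then $\Theta(n^{(1+a)/2})$ steps, against $\Theta(\sqrt n\log n)$ for the classical direction.

## 4 Conclusions

For centered starting points, nonincreasing targets, large $n$ and $b/\epsilon\le2^{n/4}$, no concave transformation improves the order $\sqrt n\log(b/\epsilon)$ along wide or admissible runs. For regular transformations with $R\le n$, in a wide neighbourhood, nonlinearity costs a factor of order $\sqrt R$, and adaptive targets cannot avoid this cost. The scaling used in [5] is therefore unnecessary for all the functions listed there except $1-\exp(-t)$, for which it cannot be dropped.

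Some cases remain open. When $R>n$, our bounds per halving of the gap are of order $n$ and $R$, and they do not match. We do not know whether the logarithm in Theorem 3.2(b) is needed, or whether strict feasibility alone suffices in place of (2). The upper bound uses the log-convexity of $\varphi'$, which is stronger than the convexity assumed in [5]. Finally, our example is not a linear program, and we make no claim about lower bounds for that subclass.
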